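# Generic Well-Posedness for Monotone Vector Variational Inequalities in Reflexive Spaces Close to $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector variational inequalities with $m$ criteria, given by bounded, continuous, cone-monotone mappings on a bounded closed convex set. The data are Lipschitz in a parameter that ranges over a compact space with covering exponent $k$. The underlying space is reflexive and has a finite-dimensional decomposition with a lower $q$-estimate. Put $q'=q/(q-1)$. We prove that if $\max\{1,m-1+k\}\le q'/100$, then a generic linear perturbation, the same for all parameters, makes both the Stampacchia and the Minty family parametrically well-posed in the generalized sense. Every continuous vector optimization problem constrained by the perturbed family is then solvable and well-posed in the generalized sense. In $\ell_q$, generic well-posedness can fail when $m-1\ge 2q'$, so the admissible number of criteria has order $1/(q-1)$ as $q\to1$. In Tsirelson's space all finite $m$ and $k$ are admissible.

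*Mathematics Subject Classification:* 49J40, 49K40, 47H05, 90C31.

*Key words and phrases:* Vector variational inequality, Monotone operator, Generic well-posedness, Linear perturbation, Lower $q$-estimate.

## 1. Introduction

A variational problem is well-posed in the generalized sense when it has solutions and every sequence of increasingly accurate approximate solutions clusters, in norm, at a solution. Lignola and Morgan [8] studied well-posedness for optimization under variational inequality constraints. Fang and Huang [4] developed the vector case. They gave metric characterizations of parametric well-posedness for Stampacchia and Minty vector variational inequalities, and used this property as the main hypothesis for constrained vector optimization. In infinite dimensions monotonicity does not imply it. It is therefore natural to ask whether it holds after a typical small linear perturbation.

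For a single scalar problem on a bounded closed convex subset of a reflexive space, the answer is positive. This follows from Stegall's principle [13] for minimization and from Kenderov's theorem [7] for monotone operators; see also [11]. Baire's theorem extends the answer to countably many problems. A vector inequality, however, contains a continuum of scalar inequalities, one for each weighting of the criteria, and a single bad weight can destroy its well-posedness. The vector variational principles of [5] and the genericity theorems of Rocca [12] concern one efficient point of an optimization problem. Parametric principles such as [3] let the perturbation vary with the parameter. I know of no published result that treats all weights and parameters of a monotone vector inequality in infinite dimensions with one linear perturbation.

This paper proves such a result (Theorem 3.2). It applies to bounded continuous data on bounded sets, in reflexive spaces with a lower $q$-estimate, when $q'\ge100$ and the combined dimension of the weights and parameters is at most $q'/100$. No potential, strong monotonicity or norm compactness is assumed. Theorem 3.3 shows that in $\ell_q$ the dimension bound has the correct order. The constant $100$ is not optimized, the exact threshold is not determined here, and the positive result does not cover infinite-dimensional Hilbert space. Section 4 treats constrained vector optimization.

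The main step is Lemma 3.1, an estimate for finitely many monotone mappings whose constants do not depend on their number. Moving far in one direction in order to exploit monotonicity is an idea from [7, 11]. The new point is to make many such moves and to measure all the mappings together in an $\ell_s$-norm. Relations between the dimension of a surface and the asymptotic smoothness of the ambient space also occur in the work of Lindenstrauss, Preiss and Tišer [9] on porous sets. The covering argument in Theorem 3.3 is adapted from Matoušek and Matoušková [10].

## 2. Preliminaries and Notations

Let $K$ be a nonempty, bounded, closed and convex subset of a real reflexive Banach space $X$. Let $Y=\mathbb R^m$ be ordered by a pointed closed convex cone $C$, and fix $e\in\operatorname{int}C$. The set of weights
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
is compact and convex, and has dimension $m-1$. By separation,
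$$z\not\ge_{\operatorname{int}C}\epsilon e\iff z-\epsilon e\notin\operatorname{int}C\iff\min_{\lambda\in\Lambda}\lambda(z)\le\epsilon.\tag{1}$$

We make two standing assumptions on the parameter space $P$ and the mapping $A:P\times K\to L(X,Y)$.

**(H1)** $P$ is a compact metric space that can be covered by $O(b^{-k})$ balls of radius $b$ as $b\to0$. For a single problem, $P$ is a point and $k=0$.

**(H2)** $A$ is bounded and continuous, and $A(\cdot,x)$ is Lipschitz uniformly in $x$. Each $A(p,\cdot)$ is $C$-monotone, that is, $\langle A(p,x)-A(p,y),x-y\rangle\in C$ for all $x,y\in K$.

For $T\in L(X,Y)$ put $A_T=A-T$. For $f\in X^*$, let $f\otimes e$ denote the operator $x\mapsto\langle f,x\rangle e$.

**Definition 2.1.** Let $\epsilon\ge0$. A point $x\in K$ is an *$\epsilon$-solution* of the Stampacchia problem $\mathrm{VVI}_T(p)$ iff
$$\langle A_T(p,x),x-y\rangle\not\ge_{\operatorname{int}C}\epsilon e,\qquad\forall y\in K.$$
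It is an *$\epsilon$-solution* of the Minty problem $\mathrm{MVVI}_T(p)$ iff
$$\langle A_T(p,y),x-y\rangle\not\ge_{\operatorname{int}C}\epsilon e,\qquad\forall y\in K.$$
A *solution* is a $0$-solution.

**Definition 2.2.** See [4]. Either family is *parametrically well-posed in the generalized sense* iff:

(i) it has a solution for every $p\in P$;

(ii) whenever $p_j\to p$, $\epsilon_j\to0$ and $x_j$ is an $\epsilon_j$-solution for $p_j$, some subsequence of $\{x_j\}$ converges in norm to a solution for $p$.

**Lemma 2.1.** See [1, 6]. *If $B:K\to X^*$ is continuous and monotone, there is $x\in K$ such that $\langle B(x),y-x\rangle\ge0$ for all $y\in K$.*

The following facts are standard.

**Lemma 2.2.**

(i) *Every $\epsilon$-solution of $\mathrm{VVI}_T(p)$ is an $\epsilon$-solution of $\mathrm{MVVI}_T(p)$.*

(ii) *The two problems have the same solution set $S_T(p)$, and it is nonempty.*

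(iii) *If $x_j$ is an $\epsilon_j$-solution of $\mathrm{MVVI}_T(p_j)$ and $(p_j,x_j,\epsilon_j)\to(p,x,0)$, then $x\in S_T(p)$.*

*Proof.* Part (i) follows from (1) and $C$-monotonicity. To see that a Minty solution $x$ is a Stampacchia solution, test it at $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Lemma 2.1, applied to any $\lambda\circ A_T(p,\cdot)$, gives a solution. For (iii), fix $y$ and use the closedness of $Y\setminus\operatorname{int}C$. ∎

**Definition 2.3.** Let $1<q<\infty$ and $q'=q/(q-1)$. We say that $X$ has *property $(L_q)$* iff it is a closed subspace of a reflexive space $W$ with a finite-dimensional decomposition such that, for some $c>0$,
$$\Big\|\sum_i w_i\Big\|\ge c\Big(\sum_i\|w_i\|^q\Big)^{1/q}$$
for all finite sequences of successively supported vectors $w_i\in W$.

Examples are $\ell_q$, the $\ell_q$-sums of finite-dimensional spaces, and their closed subspaces. Tsirelson's space, in the Figiel–Johnson form, has $(L_q)$ for every $q>1$; see [2, Chapter V].

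Suppose that $X$ has $(L_q)$. For a finite interval $I\subset\mathbb N$, let $\pi_I$ be the associated projection on $W$, and put $Q_n=\mathrm{Id}-\pi_{[1,n]}$. The expression $\sup(\sum_i\|\pi_{I_i}w\|^q)^{1/q}$, with the supremum over finite families of disjoint intervals, is an equivalent norm. Our hypotheses and conclusions are invariant under equivalent renorming. We may thus assume that $K$ lies in the unit ball and that
$$\sum_i\|\pi_{I_i}w\|^q\le\|w\|^q\qquad\text{for disjoint intervals }I_i.$$

A *block* is a functional $E\in W^*$ with $E=E\circ\pi_I$ for some finite interval $I$. Let $D_n$ be the linear space of blocks supported after $n$. Interval projections are contractive, so
$$\|Q_nw\|=\sup\{\langle E,w\rangle:E\in D_n,\ \|E\|\le1\}.\tag{2}$$
By Hölder's inequality, successively supported blocks satisfy
$$\|E_1+\dots+E_N\|\le N^{1/q'}\max_i\|E_i\|.\tag{3}$$
Elements of $W^*$ act on $X$ by restriction.

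## 3. Generic Parametric Well-Posedness for Vector Variational Inequalities

We begin with finitely many monotone mappings $x_1,\dots,x_M:W^*\to W$, which need not be continuous. They will later be selections of solution mappings. For $g,E\in W^*$ put
$$\Phi(g)E=\big(\langle E,x_1(g)\rangle,\dots,\langle E,x_M(g)\rangle\big)\in\mathbb R^M.$$
Inequalities, absolute values, positive parts, maxima and minima in $\mathbb R^M$ are taken coordinatewise, and $\|\cdot\|_s$ is the $\ell_s$-norm. Monotonicity reads
$$\Phi(g)(g-h)\ge\Phi(h)(g-h),\qquad\forall g,h\in W^*.\tag{4}$$

**Definition 3.1.** Fix $s\ge1$ and let $r,\mu>0$. A point $f\in W^*$ is *$(r,\mu)$-rough* iff for every $n$ there are $u,E\in D_n$ such that
$$\|u\|\le r,\qquad\|E\|\le1,\qquad\|\Phi(f+u)E\|_s\ge\mu.$$

The next lemma says that roughness throughout a ball must increase at a larger scale. Its proof moves along many successive rough directions. If the mappings responsible for the roughness keep changing, their contributions accumulate in the $\ell_s$-norm. If they recur, monotonicity nearly doubles their contributions.

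**Lemma 3.1.** *Let $30\le s\le 3q'/10$. If every point within distance $20000r$ of $f$ is $(r,\mu)$-rough, then $f$ is $(20000r,\sqrt2\,\mu)$-rough.*

*Proof.* Replacing $x_t(g)$ by $x_t(f+rg)/\mu$, we may assume that $f=0$ and $r=\mu=1$. Suppose that the conclusion fails. Then there is $n_0$ such that
$$\|\Phi(g)E\|_s\le\sqrt2\,\|E\|\qquad\text{for all }g,E\in D_{n_0}\text{ with }\|g\|\le20000.\tag{5}$$
Put $N=\lfloor2^s\rfloor$. Then
$$N^{1/s}\le2,\qquad N^{1/q'}\le2^{3/10}<5/4.\tag{6}$$

*Step 1: choice of directions.* Fix a small $\tau>0$. For $i=1,\dots,N$ we choose blocks $u_i,E_i\in D_{n_0}$ of norm at most $1$, and write
$$f_i=150\sum_{j<i}E_j,\qquad g_i=f_i+u_i,\qquad\alpha_i=(\Phi(g_i)E_i)^+.$$

At stage $i$, take $n\ge n_0$ beyond the supports of all earlier blocks, and so large that
$$\|Q_nx_t(g)\|\le\tau\qquad\text{for all }t\le M\text{ and }g\in\{f_1,\dots,f_i,g_1,\dots,g_{i-1}\}.$$
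By (3) and (6), $\|f_i\|\le150\cdot\frac54$, so $f_i$ is $(1,1)$-rough. We can therefore choose $u_i,E_i\in D_n$ with $\|\Phi(g_i)E_i\|_s\ge1$. After changing the sign of $E_i$ if necessary,
$$\|\alpha_i\|_s^s\ge\tfrac12.\tag{7}$$

Below, $O(\tau)$ denotes a quantity bounded by $\tau$ times a constant depending only on $M$ and $N$. By construction, $\Phi(f_i)E_j$ and $\Phi(f_i)u_j$ are $O(\tau)$ for $j\ge i$. Likewise, $\Phi(g_i)E_j$ and $\Phi(g_i)u_j$ are $O(\tau)$ for $j>i$.

*Step 2: two contributions add up.* Fix $i<l\le N$ and put
$$H=\sum_{j=i}^{l-1}E_j,\qquad V_i=\sum_{j=i}^NE_j,\qquad h_i=f_i+15000V_i,\qquad w=150H+u_l.$$
By (3) and (6),
$$\|V_i\|\le\tfrac54,\qquad\|w\|,\ \|g_i\|,\ \|g_l\|\le150\cdot\tfrac54,\qquad\|h_i\|\le15000\cdot\tfrac54<20000.$$
In particular, (5) applies at $g_i$, $g_l$ and $h_i$.

We have $g_l-f_i=w$ and $g_l-g_i=w-u_i$. Applying (4) to these two pairs gives
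$$150\,\Phi(g_l)H\ge-\Phi(g_l)u_l+O(\tau)$$
and
$$150\,\Phi(g_l)H\ge150\,\Phi(g_i)E_i-\Phi(g_i)u_i-\Phi(g_l)u_l+\Phi(g_l)u_i+O(\tau).$$
Use the second inequality in the coordinates where $\Phi(g_i)E_i$ is positive, and the first in the others. Since $\Phi(g_l)V_i=\Phi(g_l)H+\Phi(g_l)E_l+O(\tau)$, we obtain
$$\Phi(g_l)V_i\ge\alpha_i+\Phi(g_l)E_l-\frac{|\Phi(g_i)u_i|+|\Phi(g_l)u_l|+|\Phi(g_l)u_i|}{150}+O(\tau).\tag{8}$$

Next, $h_i-g_l=15000V_i-w$, so (4) gives
$$\Phi(h_i)V_i\ge\Phi(g_l)V_i-\frac{|\Phi(h_i)w|+|\Phi(g_l)w|}{15000}.\tag{9}$$
Combining (8) and (9), we find
$$\alpha_i+\Phi(g_l)E_l\le\Phi(h_i)V_i+\rho_{il},\tag{10}$$
where $\rho_{il}\ge0$ and, by (5),
$$\|\rho_{il}\|_s\le\sqrt2\Big(\frac3{150}+\frac{2\cdot150\cdot\frac54}{15000}\Big)+O(\tau)=0.045\sqrt2+O(\tau).$$

For $i<N$ define
$$z_i=|\Phi(h_i)V_i|+\max_{l>i}\rho_{il}.$$
We have $\|\max_l\rho_{il}\|_s\le N^{1/s}\max_l\|\rho_{il}\|_s$. Hence, if $\tau$ is small enough,
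$$\|z_i\|_s\le\sqrt2\,(1.25+0.09)+O(\tau)<1.9.\tag{11}$$

*Step 3: counting.* Put $\beta_i=\max_{l\ge i}\alpha_l$. In every coordinate where $\beta_{i+1}$ is positive, (10) gives $\alpha_i+\beta_{i+1}\le z_i$. Consequently, in all coordinates,
$$\beta_{i+1}\le z_i,\qquad\min(\alpha_i,\beta_{i+1})\le z_i/2.\tag{12}$$
Note that $\beta_i=\max(\alpha_i,\beta_{i+1})$ and $0.95^s\le0.95^{30}<0.22$. By (7), (11) and (12),
$$\|\beta_i\|_s^s-\|\beta_{i+1}\|_s^s=\|\alpha_i\|_s^s-\|\min(\alpha_i,\beta_{i+1})\|_s^s\ge\tfrac12-0.95^s>\tf14.$$
Sum over $i=2,\dots,N-1$ and use $\|\beta_N\|_s^s\ge\frac12$. This gives
$$\|\beta_2\|_s^s\ge\frac N4\ge\frac{2^s-1}4.$$
On the other hand, (11) and (12) give $\|\beta_2\|_s^s\le1.9^s<0.22\cdot2^s$. The two bounds are incompatible. ∎

We now pass to infinite families. For a nonempty family $\mathcal B$ of mappings $K\to X^*$, define
$$\Sigma_{\mathcal B}(f,\delta)=\bigcup_{B\in\mathcal B}\{x\in K:\langle B(y)-f,x-y\rangle\le\delta,\ \forall y\in K\}.$$
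This is the set of all $\delta$-approximate Minty solutions of the members of $\mathcal B$ under the perturbation $f$. The following theorem is a simultaneous version of Kenderov's theorem, with compactness in place of uniqueness.

**Theorem 3.1.** *Let $X$ have $(L_q)$ and let $1\le d\le q'/100$. Let $\mathcal B$ be a family of continuous monotone mappings $K\to X^*$. Suppose that for every $b\in(0,1]$ it contains a $b$-net with at most $cb^{-d}$ elements for the uniform distance on $K$. Then, for every $\eta>0$, the set*
$$G_\eta(\mathcal B)=\{f\in X^*:\text{there are }n\text{ and }\delta>0\text{ with }\|Q_nx\|\le\eta\text{ for all }x\in\Sigma_{\mathcal B}(f,\delta)\}$$
*is open and dense in $X^*$.*

*Proof.* Since $\operatorname{diam}K\le2$, we have $\Sigma_{\mathcal B}(f',\delta/2)\subset\Sigma_{\mathcal B}(f,\delta)$ whenever $\|f'-f\|\le\delta/4$. This proves openness.

Suppose that $G_\eta(\mathcal B)$ misses a closed ball of radius $R>0$. Subtracting its center from every member of $\mathcal B$, we may assume that the center is $0$. For a large integer $J$ put
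$$s=30d,\qquad r_j=\frac R2\,20000^{\,j-J}\quad(0\le j\le J),\qquad b=\frac{\eta r_0}6.$$
Choose a $b$-net $B_1,\dots,B_M$ in $\mathcal B$ with $M\le cb^{-d}$. By Lemma 2.1, for each $g\in W^*$ and $t\le M$ we can select $x_t(g)\in K$ such that
$$\langle B_t(x_t(g))-g,\ y-x_t(g)\rangle\ge0,\qquad\forall y\in K.\tag{13}$$
Adding two instances of (13) and using the monotonicity of $B_t$ shows that $x_t$ is monotone.

We claim that every $g\in W^*$ with $\|g\|\le R$ is $(r_0,\eta/2)$-rough. Fix $n$. The restriction of $g$ to $X$ is not in $G_\eta(\mathcal B)$, so some $x\in\Sigma_{\mathcal B}(g,b)$ satisfies $\|Q_nx\|>\eta$. By (2), there is $E\in D_n$ with $\|E\|\le1$ and $\langle E,x\rangle>\eta$. By the choice of the net, there is $t$ such that
$$\langle B_t(y)-g,x-y\rangle\le3b,\qquad\forall y\in K.$$
Take $y=x_t(g+r_0E)$. From (13),
$$r_0\langle E,x-y\rangle\le\langle B_t(y)-g,x-y\rangle\le3b.$$
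Hence $\langle E,x_t(g+r_0E)\rangle\ge\eta/2$, which proves the claim.

By Lemma 3.1 and induction on $j$, every $g$ with $\|g\|\le R-(r_1+\dots+r_j)$ is $(r_j,2^{j/2}\eta/2)$-rough. Since $r_1+\dots+r_J<R$, this applies to $g=0$ and $j=J$. All the $x_t$ take values in the unit ball, so
$$2^{J/2}\eta/2\le M^{1/s}.$$
Raising this inequality to the power $s=30d$ gives
$$32768^{\,dJ}\,(\eta/2)^s\le c\Big(\frac{12}{\eta R}\Big)^d\,20000^{\,dJ}.$$
This is false for large $J$. ∎

In the vector Minty inequality, the weight supplied by (1) depends on the test point. The next lemma lets us nevertheless compare its approximate solutions with scalar solutions.

**Lemma 3.2.** *Let $x$ be an $\epsilon$-solution of $\mathrm{MVVI}_T(p)$ and let $u\in X^*$. There are $y\in K$ and $\lambda\in\Lambda$ such that $\langle u,x-y\rangle\le\epsilon$ and*
$$\langle\lambda\circ A_T(p,z)-u,\ y-z\rangle\le0,\qquad\forall z\in K.$$

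*Proof.* Write $B_\lambda=\lambda\circ A_T(p,\cdot)$. Let $L\subset K$ be a polytope containing $x$. On $L\times\Lambda$ consider the correspondence
$$(y,\lambda)\longmapsto\operatorname*{argmin}_{z\in L}\langle B_\lambda(y)-u,z\rangle\ \times\ \operatorname*{argmin}_{\nu\in\Lambda}\langle B_\nu(y),x-y\rangle.$$
It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(y_L,\lambda_L)$.

The first component of the fixed point condition gives
$$\langle B_{\lambda_L}(y_L)-u,\ y_L-z\rangle\le0,\qquad\forall z\in L.\tag{14}$$
The second, together with (1), gives $\langle B_{\lambda_L}(y_L),x-y_L\rangle\le\epsilon$. Taking $z=x$ in (14), we get $\langle u,x-y_L\rangle\le\epsilon$. By monotonicity, (14) also yields
$$\langle B_{\lambda_L}(z)-u,\ y_L-z\rangle\le0,\qquad\forall z\in L.$$

Direct the polytopes by inclusion, and pass to a subnet along which $y_L\to y$ weakly and $\lambda_L\to\lambda$. For fixed $z$ we have $B_{\lambda_L}(z)\to B_\lambda(z)$ in norm, so both inequalities pass to the limit. ∎

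We can now prove the main result.

**Theorem 3.2.** *Assume* (H1) *and* (H2)*. Let $X$ have $(L_q)$, where*
$$\max\{1,\ m-1+k\}\le\frac{q'}{100}.$$
*Let $\mathcal L$ be either $L(X,Y)$ or its subspace $\{f\otimes e:f\in X^*\}$. Then there is a dense $G_\delta$ set $\mathcal G\subset\mathcal L$ such that, for every $T\in\mathcal G$, both*
$$\{\mathrm{VVI}_T(p):p\in P\}\quad\text{and}\quad\{\mathrm{MVVI}_T(p):p\in P\}$$
*are parametrically well-posed in the generalized sense.*

*Proof.* Put $d=\max\{1,m-1+k\}$ and
$$\mathcal B_T=\{\lambda\circ A_T(p,\cdot):\lambda\in\Lambda,\ p\in P\}.$$
By (H2), $\mathcal B_T$ is a Lipschitz image of $\Lambda\times P$ for the uniform distance. By (H1), it satisfies the hypotheses of Theorem 3.1.

Let $\mathcal G_\eta=\{T\in\mathcal L:0\in G_\eta(\mathcal B_T)\}$. Since $K$ and $\Lambda$ are bounded, for each $\delta>0$ we have
$$\Sigma_{\mathcal B_{T'}}(0,\delta/2)\subset\Sigma_{\mathcal B_T}(0,\delta)$$
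whenever $T'$ is close enough to $T$. Thus $\mathcal G_\eta$ is open. Since $\lambda(e)=1$ on $\Lambda$,
$$T+f\otimes e\in\mathcal G_\eta\iff f\in G_\eta(\mathcal B_T).$$
Theorem 3.1 therefore shows that $\mathcal G_\eta$ is dense. By Baire's theorem, $\mathcal G=\bigcap_{i\ge1}\mathcal G_{1/i}$ is a dense $G_\delta$ set.

Fix $T\in\mathcal G$ and $\eta>0$. Choose $n$ and $\delta>0$ such that $\|Q_ny\|\le\eta$ on $\Sigma_{\mathcal B_T}(0,\delta)$. Let $x$ be an $\epsilon$-solution of $\mathrm{MVVI}_T(p)$ for some $p$, and let $E\in D_n$ with $\|E\|\le1$. Apply Lemma 3.2 with $u=\delta E/2$. Since $\operatorname{diam}K\le2$, the resulting point $y$ lies in $\Sigma_{\mathcal B_T}(0,\delta)$. Hence
$$\langle E,x\rangle\le\langle E,y\rangle+2\epsilon/\delta\le\eta+2\epsilon/\delta.$$
By (2),
$$\|Q_nx\|\le\eta+2\epsilon/\delta.\tag{15}$$

Now let $x_j$ be an $\epsilon_j$-solution of $\mathrm{MVVI}_T(p_j)$, with $p_j\to p$ and $\epsilon_j\to0$. By (15), all but finitely many $x_j$ lie within $2\eta$ of the bounded finite-dimensional set $\pi_{[1,n]}K$. As $\eta$ is arbitrary, $\{x_j\}$ is totally bounded and has a norm convergent subsequence. Its limit lies in $S_T(p)$ by Lemma 2.2(iii). Parts (i) and (ii) of that lemma complete the proof for both families. ∎

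A bound on the number of criteria is necessary in $\ell_q$, even for constant $A$.

**Theorem 3.3.** *Let $X=\ell_q$ with $1<q<\infty$, let $C=\mathbb R^m_+$, and let $P$ be a point. If $m-1\ge2q'$, there are a bounded closed convex set $K$ and a constant mapping $A$ such that, for every sufficiently small $T\in L(X,Y)$, neither $\mathrm{VVI}_T$ nor $\mathrm{MVVI}_T$ is well-posed in the generalized sense.*

*Proof.* Write $X=\mathbb R^m\oplus\ell_q$, and let $\mathbf e_j$ be the unit vectors of the second summand. In this proof $|\cdot|$ is the Euclidean norm. Choose a dense sequence $\{v_j\}$ in the sphere $S^{m-1}$ and put
$$w_j=(-v_j,\mathbf e_j),\qquad K=\overline{\operatorname{conv}}\{w_j:j\ge1\}.$$
Let $A$ be constantly equal to the projection onto $\mathbb R^m$. The Stampacchia and Minty problems then coincide.

Fix a closed spherical cap $\Omega\subset S^{m-1}\cap\operatorname{int}\mathbb R^m_+$ of positive measure. Given $T$, let $T_1$ be its restriction to $\mathbb R^m$, and put $c_j=2|T(0,\mathbf e_j)|$. The rows of $T$ belong to $\ell_{q'}$, so
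$$\sum_jc_j^{q'}=O(\|T\|^{q'}).$$
If $T$ is small, then every $c_j\le1$. Moreover, for every $\xi\in\Omega$, the vector $\lambda_\xi=((\mathrm{Id}-T_1)^*)^{-1}\xi$ has positive coordinates and satisfies $|\lambda_\xi|\le2$.

The caps $\{\xi\in S^{m-1}:|\xi-v_j|^2<2c_j\}$ have total measure at most a constant times
$$\sum_jc_j^{(m-1)/2}\le\sum_jc_j^{q'}.$$
For small $T$ we can therefore choose $\xi\in\Omega$ outside all of them. Then
$$\lambda_\xi\cdot A_Tw_j=-1+\tfrac12|\xi-v_j|^2-\lambda_\xi\cdot T(0,\mathbf e_j)\ge-1$$
for every $j$. Hence $\lambda_\xi\cdot A_Ty\ge-1$ for all $y\in K$.

Choose distinct indices $j_n$ with $v_{j_n}\to\xi$. Since $c_j\to0$, we have $\lambda_\xi\cdot A_Tw_{j_n}\to-1$. After normalizing $\lambda_\xi$, (1) shows that $w_{j_n}$ is an $\epsilon_n$-solution with $\epsilon_n\to0$. These points are at mutual distance at least $1$, so no subsequence converges. ∎

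Theorems 3.2 and 3.3 have the following immediate consequences.

**Corollary 3.1.**

(i) *Let $m(q)$ be the largest integer such that, for $X=\ell_q$ and $P$ a point, the conclusion of Theorem 3.2 holds for all data satisfying* (H2) *with at most $m(q)$ criteria. If $1<q\le100/99$, then*
$$\frac{q}{100(q-1)}<m(q)<\frac{2q}{q-1}+1.$$

(ii) *In Tsirelson's space, the conclusion of Theorem 3.2 holds under* (H1) *and* (H2) *for all finite $m$ and $k$.*

## 4. Generic Well-Posedness for Vector Optimization with a Vector Variational Inequality Constraint

Given $F:P\times K\to Y$, consider the problem
$$\mathrm{VOPVVIC}_T\qquad\min_{(p,x)\in\Delta_T}F(p,x),\qquad\Delta_T=\{(p,x):p\in P,\ x\in S_T(p)\}.$$
A point $v\in\Delta_T$ is *weakly efficient* iff $F(v)-F(v')\notin\operatorname{int}C$ for all $v'\in\Delta_T$. Let $\operatorname{Min}(\Delta_T,F)$ be the set of values of $F$ at such points. The next definition follows [4], with approximate feasibility understood as in the proof of [4, Theorem 4.1].

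**Definition 4.1.** A sequence $\{(p_j,x_j)\}$ is *minimizing* iff $x_j$ is an $\epsilon_j$-solution of $\mathrm{VVI}_T(p_j)$ with $\epsilon_j\to0$, and
$$\operatorname{dist}\big(F(p_j,x_j),\operatorname{Min}(\Delta_T,F)\big)\to0.$$
The problem $\mathrm{VOPVVIC}_T$ is *well-posed in the generalized sense* iff:

(i) $S_T(p)\ne\emptyset$ for all $p\in P$;

(ii) weakly efficient points exist;

(iii) every minimizing sequence has a subsequence converging to a weakly efficient point.

In [4, Theorem 4.1], well-posedness of the constraint and nonemptiness and closedness of the set of minimal values are assumptions. Under the hypotheses of Theorem 3.2, all three hold generically, for a set of perturbations that does not depend on the objective.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, let $T\in\mathcal G$. Then $\Delta_T$ is compact. For every continuous $F:P\times K\to Y$, the set $\operatorname{Min}(\Delta_T,F)$ is nonempty and compact, and $\mathrm{VOPVVIC}_T$ is well-posed in the generalized sense.*

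*Proof.* Condition (i) is Lemma 2.2(ii). Let $x_j$ be an $\epsilon_j$-solution of $\mathrm{VVI}_T(p_j)$ with $\epsilon_j\to0$. By the compactness of $P$ and Theorem 3.2, $\{(p_j,x_j)\}$ has a subsequence converging to a point of $\Delta_T$. Applying this to exact solutions shows that $\Delta_T$ is compact.

For any $\lambda\in\Lambda$, a minimizer of $\lambda\circ F$ on $\Delta_T$ exists and is weakly efficient. The weakly efficient points form a closed set, because $F$ is continuous and $\operatorname{int}C$ is open. Hence $\operatorname{Min}(\Delta_T,F)$ is nonempty and compact.

Finally, a minimizing sequence has a subsequence converging to some $v\in\Delta_T$. Continuity gives $F(v)\in\operatorname{Min}(\Delta_T,F)$, so $v$ is weakly efficient. ∎
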